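# A Kusuoka-Lyons-Victoir particle filter of optimal cost for smooth models and test functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous time filtering problem on a fixed time interval, for a possibly degenerate signal in $\mathbb R^d$ with bounded smooth coefficients and independent observation noise. Test functions have $r\ge5$ bounded derivatives. The cubature particle filter of Crisan and Ortiz-Latorre has error $O(n^{-1}+N^{-1/2})$ with $n$ observations and $N$ particles, which gives accuracy $\varepsilon$ at cost $O(\varepsilon^{-3})$. We construct a particle filter with positive weights that has cost $O(\varepsilon^{-1})$ when $r\ge d/2+6$. Unless the sensor function is constant at the terminal state, no algorithm based on point values of the observation has a smaller order of cost. A second filter, whose pruning step is more expensive, has error $O(n^{-1}+N^{-1/2-r/d+\eta})$ for any given $r\ge 5$ and $\eta>0$, uniformly in $n$ and $N$. The exponent $1/2+r/d$ cannot be increased when the law of the terminal state is not singular.

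Keywords: cubature on Wiener space; particle filters; recombination; complexity

## 1 Introduction

In stochastic filtering a signal $X$ is seen only through a noisy observation process $Y$. The object to be computed is the conditional law $\pi_T$ of $X_T$ given the observations up to time $T$. A particle filter approximates it by a measure with finitely many atoms, which are moved, reweighted and pruned as the data arrive. Its quality depends on the number $n$ of observations, the number $N$ of particles and the number of operations performed.

Crisan and Ortiz-Latorre [8] combined Picard's discretization of the likelihood [25], the cubature method of Kusuoka [16] and Lyons and Victoir [22] (KLV), and the tree based branching algorithm of [7]. Their main result, Theorem 6.7, reads
$$\mathbb E_{\tilde{\mathbb P}}\big|\pi_T(\varphi)-\pi_T^{n,N}(\varphi)\big|\le C\big(n^{-1}+N^{-1/2}\big),\qquad \varphi\in C_b^{m+2}(\mathbb R^d),\tag{1.1}$$
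where $m\ge3$ is the degree of the cubature formula and $\tilde{\mathbb P}$ is the reference measure. Every particle moves at every observation time. Hence (1.1) guarantees accuracy $\varepsilon$ after order $nN=\varepsilon^{-3}$ operations.

Several lines of work bear on this estimate. The same authors later obtained discretizations of the likelihood of any order [9], leaving their combination with cubature for future work. Litterer and Lyons [19, 20] prune cubature trees by a deterministic recombination that preserves local moments. Lee and Lyons [17] applied this to discrete observations, and related support reductions for stochastic differential equations appear in [23, 24]. Ordered resampling has variance $O(N^{-1-2/d})$ per step for Lipschitz functions [11, 18]. The multilevel filter of [14] costs $O(\varepsilon^{-3})$ in general, and a method converging at the Monte Carlo rate needs order $\varepsilon^{-2}$ samples. Better pruning alone leaves two difficulties. The cost is still a product $nN$, and the pruning errors accumulate as the number of steps grows.

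We address both, for smooth bounded coefficients and $\varphi\in C_b^r(\mathbb R^d)$ with $r\ge5$. This is the setting of (1.1) with $r=m+2$, and no ellipticity or Hörmander condition is imposed. Our first filter reaches accuracy $\varepsilon$ in
$$O\big(\varepsilon^{-1}+\varepsilon^{-\kappa-\eta}\big)\ \text{operations},\qquad \kappa\triangleq\frac{2r(d+2)}{(r-2)(2r+d)},\tag{1.2}$$
for any given $\eta>0$. If $r\ge d/2+6$, the cost is $O(\varepsilon^{-1})$. This order is optimal whenever $h(X_T)$ is not constant, where $h$ is the sensor function, even if the observation times may be chosen adaptively. Our second filter replaces the right side of (1.1) by
$$C\big(n^{-1}+N^{-1/2-r/d+\eta}\big)$$
for all $n$ and $N$, at the price of $O(N^4)$ operations per pruning. If the law of $X_T$ is not singular, no random measure with $N$ atoms has an exponent larger than $1/2+r/d$. Costs are counted in exact real arithmetic. The constants depend on the model and on $d,r,T,\eta$, and we make no claim about performance at moderate accuracy.

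Two constructions are involved. The first compresses a long block of observations and cubature branches into one cubature formula of bounded size, which depends on the data. It takes $O(1)$ operations per observation and involves no particles. Describing a stream by its iterated integrals is the basic idea of rough path theory [21], and recombination has been used to build unconditional cubature formulas, for instance in [15].

The second construction divides the particles into families that never exchange mass. Pruning is coordinated between families so that smooth functions are almost preserved, while rough functions incur the Monte Carlo error only once. It uses a block version of Bansal's sub-isotropic rounding [3], with a covariance of the ridge type found in [13]. Gaining a factor $N^{-1/2}$ by randomizing locally exact rules goes back to Bakhvalov [2] and Haber [12].

Section 2 fixes the setting and Section 3 proves a stability estimate for cubature trees. Section 4 contains the reduction procedures and Section 5 the compression. The filters and the main theorem are in Section 6, and the lower bounds are in Section 7.

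## 2 Basic notation and preliminaries

### 2.1 The filtering model

Under $\mathbb P$, let
$$dX_t=V_0(X_t)\,dt+\sum_{l=1}^pV_l(X_t)\circ dB^l_t,\quad X_0=x_0,\qquad Y_t=\int_0^th(X_s)\,ds+W_t,$$
where $B$ and $W$ are independent Brownian motions of dimensions $p$ and $k$. We assume throughout that
$$V_0,\dots,V_p\in C_b^\infty(\mathbb R^d;\mathbb R^d),\qquad h\in C_b^\infty(\mathbb R^d;\mathbb R^k).\tag{A}$$
Smoothness of $h$ is also used in the cubature estimates of [8, Section 4].

Let $\mathcal Y_T$ be the $\sigma$-algebra generated by $Y$ on $[0,T]$, and define $\tilde{\mathbb P}$ by
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=Z_T\triangleq\exp\Big(\int_0^Th(X_s)\cdot dY_s-\frac12\int_0^T|h(X_s)|^2ds\Big).$$
Under $\tilde{\mathbb P}$ the signal keeps its law, and $Y$ is a Brownian motion independent of it. The Kallianpur-Striebel formula [1] gives $\pi_T=\rho_T/\rho_T(\mathbf 1)$, where $\rho_T(\varphi)=\mathbb E_{\tilde{\mathbb P}}[\varphi(X_T)Z_T|\mathcal Y_T]$. The variables $Z_T^{\pm1}$ and $\rho_T(\mathbf 1)^{\pm1}$ have moments of all orders. Since $Z_T>0$, the measure $\pi_T$ is almost surely equivalent to the law of $X_T$.

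### 2.2 Norms and cost

Unless indicated otherwise, $\mathbb E$ and the $L^q$ norm $\|\cdot\|_q$ refer to $\tilde{\mathbb P}$. The auxiliary randomness of an algorithm is independent of $(X,Y)$. We write $\|u\|_{(r)}\triangleq\max_{|\gamma|\le r}\|\partial^\gamma u\|_\infty$. Constants $C$ never depend on the test function or on the discretization parameters $n,M,N$.

For a random probability measure $\varpi$, put
$$\mathrm{err}_r(\varpi)\triangleq\sup_{\|\varphi\|_{(r)}\le1}\Big(\mathbb E_{\mathbb P}|\varpi(\varphi)-\pi_T(\varphi)|+\mathbb E_{\tilde{\mathbb P}}|\varpi(\varphi)-\pi_T(\varphi)|\Big).$$
If $\varpi=\varrho/\varrho(\mathbf 1)$ for a positive measure $\varrho$, then
$$\rho_T(\mathbf 1)\big(\varpi(\varphi)-\pi_T(\varphi)\big)=(\varrho-\rho_T)(\varphi)-\varpi(\varphi)(\varrho-\rho_T)(\mathbf 1).$$
The Cauchy-Schwarz inequality therefore gives
$$\mathrm{err}_r(\varpi)\le C\sup_{\|\varphi\|_{(r)}\le1}\|\varrho(\varphi)-\rho_T(\varphi)\|_2.\tag{2.1}$$

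Each of the following counts as one operation: an arithmetic operation, comparison or integer part; an evaluation of an elementary function; drawing a uniform random number; reading a value of $Y$; evaluating $\varphi$ or a partial derivative of $V_l$ or $h$ at a point.

## 3 Cubature trees

### 3.1 Admissible trees

A *tree of depth $M$* is a sequence of independent random lists
$$(\lambda_{b,j},F_{b,j},g_{b,j})_{j=1}^c,\qquad b=1,\dots,M.$$
Here $(\lambda_{b,j})_j$ is a probability vector, and $F_{b,j}:\mathbb R^d\to\mathbb R^d$ and $g_{b,j}:\mathbb R^d\to(0,\infty)$ are smooth. Let $\mathcal D$ be the $\sigma$-algebra generated by the lists.

A *node* of depth $b$ is a sequence $(\beta_1,\dots,\beta_b)\in\{1,\dots,c\}^b$. Write $F_b=F_{b,\beta_b}$ and $g_b=g_{b,\beta_b}$. The position and the likelihood of a node are defined by
$$\xi_0=x_0,\quad\zeta_0=1,\qquad \xi_b=F_b(\xi_{b-1}),\quad\zeta_b=\zeta_{b-1}\,g_b(\xi_{b-1}).$$
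We regard functions of nodes as random variables by drawing the $\beta_b$, conditionally on $\mathcal D$, independently with laws $(\lambda_{b,j})_j$. The random maps $(F_b,g_b)$ are then independent.

Let $(\xi_b^{a,x},\zeta_b^{a,x})$ denote the same recursion started from $(x,1)$ at depth $a$. The *measure of the tree* and its *backward functions* are
$$\bar\rho(\varphi)\triangleq\mathbb E[\zeta_M\varphi(\xi_M)|\mathcal D],\qquad f_b(x)\triangleq\mathbb E[\zeta_M^{b,x}\varphi(\xi_M^{b,x})|\mathcal D].$$
Both are finite sums, and $f_b$ depends only on the lists $b+1,\dots,M$.

**Definition 3.1** *A family of trees is admissible if $c$ is bounded and the maps $H_b\triangleq(F_b-\mathrm{id},\,g_b-1)$ satisfy, for every multi-index $\gamma$ and every $q\ge2$,*
$$\sup_x\|\partial^\gamma H_b(x)\|_q\le C_{\gamma,q}M^{-1/2},\qquad\sup_x|\mathbb E\,\partial^\gamma H_b(x)|\le C_\gamma M^{-1},$$
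*with constants common to all $b$ and all trees in the family.*

**Lemma 3.2** *For admissible trees, $q\ge 2$ and $|\gamma|\ge1$, uniformly in $x$ and $a\le b$,*
$$\|\xi_b^{a,x}-x\|_q+\|\zeta_b^{a,x}-1\|_q\le C\Big(\frac{b-a}M\Big)^{1/2},\qquad\|\partial_x^\gamma\xi_b^{a,x}\|_q+\|\partial_x^\gamma\zeta_b^{a,x}\|_q\le C.$$
*Consequently, for every $\gamma$,*
$$\sup_{b,x}\|\partial^\gamma f_b(x)\|_q\le C\|\varphi\|_{(|\gamma|)}.\tag{3.1}$$

**Proof.** We omit the superscripts. The increments are
$$\xi_i-\xi_{i-1}=(F_i-\mathrm{id})(\xi_{i-1}),\qquad\zeta_i-\zeta_{i-1}=\zeta_{i-1}(g_i-1)(\xi_{i-1}).$$
By the chain rule, the increment of any derivative of $\xi$ or $\zeta$ is a finite sum of terms $H_i'(\xi_{i-1})\Pi_{i-1}$. Here $H'_i$ is a component of a derivative of $H_i$, possibly of order zero. The factor $\Pi$ is a monomial in $\zeta$ and in derivatives of $\xi$ and $\zeta$ of positive order.

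Split each term into its conditional mean given the past and a martingale difference. As $H_i$ is independent of the past, the inequalities of Burkholder and Minkowski yield
$$\Big\|\sum_{i=a+1}^bH_i'(\xi_{i-1})\Pi_{i-1}\Big\|_q^2\le\frac CM\sum_{i=a+1}^b\|\Pi_{i-1}\|_q^2.\tag{3.2}$$
Treat the quantities in the order $\xi-x,\ \zeta,\ \partial\xi,\ \partial\zeta,\ \partial^2\xi,\dots$, each for all $q$. At each stage, $\Pi$ is either a component of the quantity being estimated or a (possibly empty) product of quantities already treated. Hölder's inequality and the discrete Gronwall lemma bound them all. Inserting these bounds into (3.2) gives the first estimate. Finally, (3.1) follows from the chain rule and the inequalities of Jensen and Hölder. ■

### 3.2 The cubature approximation of Picard's filter

Fix a cubature formula $(\lambda_j,\omega_j)_j$ on Wiener space of degree at least $3$, see [22]. Put $\delta=T/n$ and $\Delta Y_i=Y_{i\delta}-Y_{(i-1)\delta}$. The *KLV tree* has depth $n$ and weights $\lambda_{i,j}=\lambda_j$. Its map $F_{i,j}$ is the time one flow of
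$$dx=\delta V_0(x)\,d\omega_j^0+\delta^{1/2}\sum_{l=1}^pV_l(x)\,d\omega^l_j,$$
and $g_{i,j}=\exp(h\cdot\Delta Y_i-\delta|h|^2/2)$. Its measure is the approximation $\bar\rho^n_T$ of [8, Lemma 4.8].

These trees are admissible. Indeed,
$$F_{i,j}-\mathrm{id}=\delta^{1/2}\sum_{l\ge1}\omega_j^l(1)V_l+O(\delta)$$
in each norm $\|\cdot\|_{(K)}$, and $\sum_j\lambda_j\omega^l_j(1)=0$ for $l\ge1$. Moreover $\mathbb Eg_i(x)=1$ for all $x$, and $g_i-1$ and its derivatives are $O(\delta^{1/2})$ in $L^q$.

We quote the following result of Picard [25] and Crisan and Ghazali [5]. It is the combination of Theorems 4.4 and 4.6 in [8].

**Theorem 3.3** *Under (A), for $\varphi\in C_b^5(\mathbb R^d)$,*
$$\|\bar\rho_T^n(\varphi)-\rho_T(\varphi)\|_2\le Cn^{-1}\|\varphi\|_{(5)}.$$

The linear dependence on $\|\varphi\|_{(5)}$ follows from the estimate for each fixed $\varphi$ by the uniform boundedness principle.

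## 4 The control of the computational effort

Both reduction procedures are built from one random step. Let $I$ be a finite set and $w\in[0,\infty)^I$. Let $u\neq0$ have zero sum and be supported in the support of $w$. Then
$$\{t:w+tu\ge0\}=[-t^-,t^+],\qquad 0<t^\pm<\infty.$$
A *move along $u$* replaces $w$ by $w+t^+u$ with probability $t^-/(t^++t^-)$, and by $w-t^-u$ otherwise. The increment has mean zero and covariance $t^+t^-uu^\top$. At least one coordinate in the support of $u$ becomes zero.

### 4.1 Reduction with exact moments

The first procedure is the flight phase of the cube method [10], applied to recombination.

**Lemma 4.1** *Let $w\in[0,\infty)^I$ and $\phi_i\in\mathbb R^D$, $i\in I$. In $O(D^3|I|)$ operations one can generate $w'\in[0,\infty)^I$, with at most $D+1$ non-zero entries, such that*
$$\mathbb Ew'=w,\qquad\sum_iw_i'=\sum_iw_i,\qquad\sum_iw_i'\phi_i=\sum_iw_i\phi_i.$$

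**Proof.** While more than $D+1$ entries are positive, select $D+2$ of them. Find $u\ne0$ supported on these with $\sum u_i=0$ and $\sum u_i\phi_i=0$, and move along $u$. There are at most $|I|$ moves. ■

### 4.2 Reduction within families

**Lemma 4.2** *Let $I$ be partitioned into $I_1,\dots,I_A$, and let $w\in(0,1]^I$ have sum one on each $I_a$. Let $\Phi:\mathbb R^I\to\mathbb R^D$ be linear. In $O(|I|^4+D|I|^2)$ operations one can generate $w'\in[0,1]^I$, with sum one on each $I_a$ and $\mathbb Ew'=w$, such that $y\triangleq w'-w$ and $w'$ have the following properties.*

1. *$w'$ has at most $A+\log_2\det(\mathrm{Id}+\Phi^\top\Phi)$ non-zero entries.*
2. *$\mathbb E(y\cdot G)^2\le2\sum_{a=1}^A\mathbb E\big(y\cdot(G\mathbf 1_{I_a})\big)^2$ for every $G\in\mathbb R^I$.*
3. *$\mathbb E(\theta\cdot\Phi y)^2\le2A|\theta|^2$ for every $\theta\in\mathbb R^D$.*

**Proof.** Along with the current weights we keep a subspace $E=\bigoplus_aE_a$. The vectors of $E_a$ have zero sum and are supported on the indices in $I_a$ of positive weight. Initially $E_a$ contains all such vectors, so $\dim E=|I|-A$.

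Let $P$ and $P_a$ be the orthogonal projections onto $E$ and $E_a$. Let $\Gamma_E$ be the restriction of $P(\mathrm{Id}+\Phi^\top\Phi)$ to $E$, and let $U=\Gamma_E^{-1}P$. The singular value decomposition of $\Phi P$ shows that
$$0\preceq U\preceq P,\qquad\Phi U\Phi^\top\preceq\mathrm{Id}.\tag{4.1}$$
While $E\ne\{0\}$, perform one of two steps.

- *Freezing.* If some $E_a$ contains a unit vector $v$ with $v\cdot Uv<1/2$, replace $E_a$ by $E_a\cap v^\perp$.

- *Moving.* Otherwise write $U=\sum_{j=1}^{\dim E}u_ju_j^\top$ with $u_j\in E\setminus\{0\}$. Let $t_j^\pm$ be the step lengths of the move along $u_j$, and put $\vartheta=\big(\sum_j1/(t_j^+t_j^-)\big)^{-1}$. Choose $j$ with probability $\vartheta/(t_j^+t_j^-)$ and move along $u_j$. For each index $i$ whose weight has become zero, intersect $E$ with the hyperplane on which coordinate $i$ vanishes.

Each step lowers $\dim E$, so there are at most $|I|$ steps. Once $\Phi^\top\Phi$ is formed, a step costs $O(|I|^3)$ by symmetric elimination. The weights form a martingale, and a moving step has conditional covariance $\vartheta U$.

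*Property 1.* For a unit vector $v\in E$, Cramer's rule gives
$$\det\Gamma_{E\cap v^\perp}=(v\cdot Uv)\det\Gamma_E.$$
Thus $\det\Gamma_E$ never increases, and each freezing step at least halves it. Its initial value is at most $\det(\mathrm{Id}+\Phi^\top\Phi)$ and its final value is $1$. Hence the number $n_f$ of freezing steps is at most $\log_2\det(\mathrm{Id}+\Phi^\top\Phi)$. Each freezing step, and each weight that vanishes, removes at most one dimension. So at least $|I|-A-n_f$ weights vanish.

*Property 2.* At a moving step, $v\cdot Uv\ge|v|^2/2$ for all $v\in E_a$ and all $a$. Since $P(G\mathbf 1_{I_a})=P_aG$ and $U=PUP$,
$$G\cdot UG\le|PG|^2=\sum_a|P_aG|^2\le2\sum_a(G\mathbf 1_{I_a})\cdot U(G\mathbf 1_{I_a}).$$
Multiply by $\vartheta$, sum over the moving steps, and use the orthogonality of martingale increments.

*Property 3.* At a moving step $\operatorname{tr}U\ge1/2$. Summing over these steps,
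$$\tfrac12\,\mathbb E\sum\vartheta\le\mathbb E|y|^2\le\mathbb E|w'|^2\le A.$$
By (4.1), $\mathbb E(\theta\cdot\Phi y)^2\le|\theta|^2\,\mathbb E\sum\vartheta\le2A|\theta|^2$. ■

## 5 Cubature conditional on the observations

Fix an integer $r\ge5$. In this section we replace the KLV tree by a tree of smaller depth $M$. The symbols $\xi,\zeta,f_i$ refer to the KLV tree.

### 5.1 Expansion over a block

Consider words in the letters $0,\dots,p$ and $\bar0,\dots,\bar k$. The letters $0$ and $\bar0$ have degree two and the others have degree one. The degree $\|\alpha\|$ of a word is the sum of the degrees of its letters. To the letters we attach the operators
$$\mathcal V_lu=V_lu\quad(0\le l\le p),\qquad\mathcal V_{\bar l}\,u=h^lu\quad(1\le l\le k),\qquad\mathcal V_{\bar0}\,u=-\tfrac12|h|^2u.$$
To a word we attach the composition $\mathcal V_\alpha=\mathcal V_{\alpha_1}\mathcal V_{\alpha_2}\cdots$.

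Let $\mathbb T$ be the algebra with basis $\{e_\alpha:\|\alpha\|<r\}$, in which the product is concatenation and words of degree at least $r$ are set to zero. Its dimension depends only on $p,k,r$. For $S=\sum S^\alpha e_\alpha$ and $1\le K\le r$, put
$$\mathcal V^K[S]u\triangleq\sum_{\|\alpha\|<K}S^\alpha\,\mathcal V_\alpha u.$$

Let $J_\alpha(\omega_j)$ be the iterated integrals of the cubature path $\omega_j$. Branch $j$ at step $i$ is represented by
$$s_{i,j}\triangleq\exp\Big(\delta e_{\bar0}+\sum_{l=1}^k\Delta Y_i^l\,e_{\bar l}\Big)\sum_{\alpha\text{ unbarred}}\delta^{\|\alpha\|/2}J_\alpha(\omega_j)\,e_\alpha\in\mathbb T.$$
The elements $s_i\triangleq s_{i,\beta_i}$ are independent, and
$$s_i^\varnothing=1,\qquad\|s_i^\alpha\|_q\le C\delta^{\|\alpha\|/2},\qquad\mathbb Es_i^\alpha=0\ \text{ if }\|\alpha\|=1.\tag{5.1}$$

Below, $u$ may take values in a separable Hilbert space, and the constants do not depend on that space. For $1\le K\le r$ we have
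$$\sup_x\big\|g_i(x)u(F_i(x))-\mathcal V^K[s_i]u(x)\big\|_2\le C\delta^{K/2}\|u\|_{(K)}.\tag{5.2}$$
To see this, expand $u\circ F_i$ by iterating the fundamental theorem of calculus along the differential equation. The remainder involves only words of degree at least $K$ and length at most $K$. Then multiply by the Taylor expansion of the exponential $g_i$ and discard the terms of degree at least $K$.

Fix a strictly positive $\psi\in C_b^\infty(\mathbb R)$, given piecewise by elementary functions, with $\psi(t)=1+t$ for $|t|\le1/2$. For $S\in\mathbb T$ with $S^\varnothing=1$, define
$$F^S\triangleq\sum_{\alpha\text{ unbarred}}S^\alpha\,\mathcal V_\alpha\mathrm{id},\qquad g^S\triangleq\psi\big(\mathcal V^r[S]\mathbf 1-1\big).$$
A truncation of the expanded likelihood is also used in [9]. The function $\chi(t)\triangleq\psi(t)-1-t$ vanishes near zero, so
$$g^S=\mathcal V^r[S]\mathbf 1+\chi\big(\mathcal V^r[S]\mathbf 1-1\big),\qquad|\chi^{(j)}(t)|\le C_j|t|^r\quad(j\ge0).\tag{5.3}$$

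**Lemma 5.1** *Let $0\le a<b\le n$, $\tau=(b-a)\delta$ and $S=s_{a+1}\cdots s_b$. Then*
$$\|S^\alpha\|_q\le C\tau^{\|\alpha\|/2},\qquad\mathbb ES^\alpha=0\ \text{ if }\|\alpha\|=1,\tag{5.4}$$
*and, uniformly in $x$,*
$$\big\|\zeta_b^{a,x}u(\xi_b^{a,x})-\mathcal V^r[S]u(x)\big\|_2+\big\|g^S(x)u(F^S(x))-\mathcal V^r[S]u(x)\big\|_2\le C\tau^{r/2}\|u\|_{(r)}.\tag{5.5}$$

**Proof.** Take $a=0$, omit the superscripts of $\xi$ and $\zeta$, and put $S_i=s_1\cdots s_i$. Suppose that $\Pi_{i-1}$ depends only on the first $i-1$ steps and that $\alpha\neq\varnothing$. Then
$$\Big\|\sum_{i\le b}\Pi_{i-1}s_i^\alpha\Big\|_q\le C\tau^{\|\alpha\|/2}\max_{i\le b}\|\Pi_{i-1}\|_q.\tag{5.6}$$
For $\|\alpha\|=1$ this follows from (5.1) and Burkholder's inequality. For $\|\alpha\|\ge2$ it follows from the triangle inequality, since $b\,\delta^{\|\alpha\|/2}\le\tau^{\|\alpha\|/2}$. For Hilbert-valued $\Pi$ we need only $q=2$, where orthogonality suffices.

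The increment $S_i^\alpha-S_{i-1}^\alpha$ is the sum of $S_{i-1}^{\alpha'}s_i^{\alpha''}$ over the splittings $\alpha=\alpha'\alpha''$ with $\alpha''\ne\varnothing$. Induction on the degree and (5.6) give (5.4).

Next put $R_i^K(u)=\zeta_iu(\xi_i)-\mathcal V^K[S_i]u(x)$. We claim that
$$\|R_i^K(u)\|_2\le C\tau^{K/2}\|u\|_{(K)},\qquad i\le b,\quad 1\le K\le r.\tag{5.7}$$
For $K=1$ this follows from Lemma 3.2. For $K\ge2$, use (5.2) at the point $\xi_{i-1}$ together with the identity
$$\mathcal V^K[S_{i-1}s_i]u=\sum_{\|\alpha\|<K}s_i^\alpha\,\mathcal V^{K-\|\alpha\|}[S_{i-1}]\mathcal V_\alpha u.$$
This gives
$$R_i^K(u)-R_{i-1}^K(u)=\sum_{1\le\|\alpha\|<K}s_i^\alpha\,R_{i-1}^{K-\|\alpha\|}(\mathcal V_\alpha u)+\varrho_i,\qquad\|\varrho_i\|_2\le C\delta^{K/2}\|u\|_{(K)}.$$
We have $\|\mathcal V_\alpha u\|_{(K-\|\alpha\|)}\le C\|u\|_{(K)}$ and $b\,\delta^{K/2}\le\tau^{K/2}$. Summing over $i$ and applying (5.6) therefore proves (5.7) by induction on $K$. The case $K=r$ bounds the first term in (5.5).

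When $h$ is replaced by zero, the proof of (5.7) uses only derivatives of $u$ of positive order. It then applies to $u=\mathrm{id}$ and gives $\|\xi_b-F^S(x)\|_2\le C\tau^{r/2}$. With the original $h$ and $u=\mathbf 1$, the estimates (5.7), (5.3) and (5.4) give $\|\zeta_b-g^S(x)\|_2\le C\tau^{r/2}$. As $\psi$ is bounded,
$$|g^S(x)u(F^S(x))-\zeta_bu(\xi_b)|\le C\|u\|_{(1)}\big(|F^S(x)-\xi_b|+|g^S(x)-\zeta_b|\big).$$
The bound on the second term in (5.5) follows. ■

### 5.2 The compressed tree

Let $1\le M\le n$ and $i_b=\lfloor bn/M\rfloor$. Block $b$ consists of the steps $i_{b-1}<i\le i_b$ and lasts at most $2T/M$. We construct a probability measure $\mu_b$ on $\mathbb T$. Start from the unit mass at $e_\varnothing$ and, for each $i$ in the block in increasing order, do the following.

1. Replace each atom $S$ of weight $w$ by the atoms $Ss_{i,j}$ with weights $w\lambda_j$.
2. Apply Lemma 4.1, taking the atoms themselves as the vectors $\phi$.

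The result has at most $\dim\mathbb T+1$ atoms. Write $S_{(b)}=s_{i_{b-1}+1}\cdots s_{i_b}$. The product in $\mathbb T$ is bilinear, and each reduction preserves the barycentre and is unbiased. By induction over the block,
$$\int S\,\mu_b(dS)=\mathbb E[S_{(b)}|\mathcal Y_T],\qquad\mathbb E[\mu_b|\mathcal Y_T]=\mathrm{Law}(S_{(b)}|\mathcal Y_T).\tag{5.8}$$

**Definition 5.2** *The compressed tree is the tree of depth $M$ whose list $b$ consists of the triples $(\mu_b(\{S\}),F^S,g^S)$, where $S$ runs over the atoms of $\mu_b$. Its measure is denoted by $\bar\rho_T^{n,M}$.*

The lists are independent, because different blocks use different increments of $Y$ and different auxiliary variables.

**Theorem 5.3** *The measures $\mu_1,\dots,\mu_M$ are computed in $O(n)$ operations. The compressed trees with $1\le M\le n$ form an admissible family, and*
$$\|\bar\rho_T^{n,M}(\varphi)-\bar\rho_T^n(\varphi)\|_2\le CM^{1-r/2}\|\varphi\|_{(r)}.$$

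**Proof.** Each step handles a bounded number of elements of $\mathbb T$, which gives the cost.

If $S$ is drawn from $\mu_b$, then $(S,Y)$ has the law of $(S_{(b)},Y)$ by (5.8). In particular (5.4) holds for $S$ with $\tau\le2T/M$. The maps $F^S-\mathrm{id}$ and $\mathcal V^r[S]\mathbf 1-1$ are linear combinations of fixed $C_b^\infty$ functions with coefficients $S^\alpha$, $\alpha\ne\varnothing$. They therefore satisfy the bounds of Definition 3.1. The remaining term in (5.3), and each of its derivatives, is $O(M^{-r/2})$ in $L^q$. This proves admissibility.

Let $\|\varphi\|_{(r)}\le1$ and define
$$D_b(x)\triangleq\int g^S(x)f_{i_b}(F^S(x))\,\mu_b(dS)-f_{i_{b-1}}(x).$$
Here
$$f_{i_{b-1}}(x)=\mathbb E\big[\zeta_{i_b}^{i_{b-1},x}f_{i_b}(\xi_{i_b}^{i_{b-1},x})\,\big|\,\mathcal Y_T\big].$$
The function $f_{i_b}$ is independent of block $b$. Regard it as a deterministic function with values in $L^2(\sigma(\Delta Y_i:i>i_b))$. By (3.1) with $q=4$ and uniform integrability, it is of class $C_b^r$ with norm at most $C$.

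Apply (5.5) to this function, and use Jensen's inequality and (5.8). Each of the two terms of $D_b(x)$ is then within $CM^{-r/2}$ in $L^2$ of the same quantity, namely
$$\mathcal V^r\big[\mathbb E[S_{(b)}|\mathcal Y_T]\big]f_{i_b}(x).$$
Hence $\sup_x\|D_b(x)\|_2\le CM^{-r/2}$.

Let $(\xi'_b,\zeta'_b)$ be the positions and likelihoods of the compressed tree. Telescoping gives
$$\bar\rho_T^{n,M}(\varphi)-\bar\rho^n_T(\varphi)=\sum_{b=1}^M\mathbb E\big[\zeta'_{b-1}D_b(\xi'_{b-1})\,\big|\,\mathcal Y_T,\mu_1,\dots,\mu_M\big].$$
Since $D_b$ is independent of $(\xi'_{b-1},\zeta'_{b-1})$, Lemma 3.2 bounds each term by $CM^{-r/2}$ in $L^2$. ■

## 6 Convergence results for the particle filters

Consider an admissible tree of depth $M$. At depth $b$, a particle system consists of probability measures $\nu_{1,b},\dots,\nu_{A,b}$ on the nodes, called *families*. All families start at the root. A *particle* is an atom of one of them, and we store only its family, weight, position and likelihood.

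Passing to depth $b$ takes two steps. *Branching* produces $\nu_{a,b}^-=\nu_{a,b-1}\otimes(\lambda_{b,j})_j$. *Pruning* uses fresh randomness to produce $\nu_{a,b}$ with
$$\mathbb E[\nu_{a,b}|\mathcal G_{b-1}]=\nu_{a,b}^-,$$
where $\mathcal G_b$ is generated by $\mathcal D$ and the first $b$ prunings. The output is the positive measure
$$\varrho(\varphi)\triangleq\frac1A\sum_{a=1}^A\nu_{a,M}\big(\zeta_M\varphi(\xi_M)\big).$$

By induction on $b$, every $\mathcal D$-measurable function $G$ of the nodes of depth $b$ satisfies
$$\mathbb E\,\nu_{a,b}(G^2)=\mathbb E\,\nu_{a,b}^-(G^2)=\|G\|_2^2.\tag{6.1}$$
Put $G_b=\zeta_bf_b(\xi_b)$ and $y_{a,b}=\nu_{a,b}-\nu_{a,b}^-$. Since $\nu^-_{a,b}(G_b)=\nu_{a,b-1}(G_{b-1})$, the sequence $\nu_{a,b}(G_b)$ is a $(\mathcal G_b)$-martingale. It starts at $\bar\rho(\varphi)$ and has increments $y_{a,b}(G_b)$. Therefore
$$\|\varrho(\varphi)-\bar\rho(\varphi)\|_2^2=\frac1{A^2}\sum_{b=1}^M\mathbb E\Big(\sum_ay_{a,b}(G_b)\Big)^2.\tag{6.2}$$

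Both filters prune by means of local moments. Given $R\ge1$ and integers $J,K\ge1$, divide $[-R,R)^d$ into $J^d$ congruent cubic cells $\mathsf C$ with centres $x_{\mathsf C}$. Define
$$\phi(x,z)\triangleq\Big(z\,\mathbf 1_{\{z\le R\}}\mathbf 1_{\mathsf C}(x)\,(x-x_{\mathsf C})^\gamma\Big)_{\mathsf C,\,|\gamma|<K}\in\mathbb R^D,$$
where $D=Q_KJ^d$ and $Q_K=\binom{K-1+d}d$. Note that $|\phi(x,z)|\le CR^K$ for $z>0$.

**Lemma 6.1** *Let $\varphi\in C_b^K(\mathbb R^d)$. Then $G_b=\theta_b\cdot\phi(\xi_b,\zeta_b)+e_b$, where the vector $\theta_b$ is $\mathcal D$-measurable and, for every $q\ge1$,*
$$\mathbb E|\theta_b|^2\le CD\|\varphi\|_{(K)}^2,\qquad\|e_b\|_2\le C(R/J)^K\|\varphi\|_{(K)}+C_qR^{-q}\|\varphi\|_\infty.$$
*The constants do not depend on $R$ or $J$.*

**Proof.** Let $\theta_b$ have entries $\partial^\gamma f_b(x_{\mathsf C})/\gamma!$. The first bound follows from (3.1).

On the event $\{\xi_b\in[-R,R)^d,\ \zeta_b\le R\}$, the term $e_b$ is $\zeta_b$ times a Taylor remainder of $f_b$. Write the remainder in integral form and condition on $(\xi_b,\zeta_b)$, which is independent of $f_b$. Minkowski's inequality and (3.1) bound this part by $C(R/J)^K\|\varphi\|_{(K)}$.

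On the complement, $e_b=G_b$. By Lemma 3.2 and Markov's inequality the complement has probability at most $C_qR^{-4q}$, while $\|G_b\|_4\le C\|\varphi\|_\infty$. Hölder's inequality completes the proof. ■

### 6.1 Computational control cell by cell

Let $\eta>0$ and $N\ge N_1\triangleq3(Q_r+1)$. Take $A=1$, $K=r$ and $R=N^{\eta/r}$. Let $J$ be the largest integer with $(2J^d+1)(Q_r+1)\le N$. Pruning proceeds as follows.

1. For each cell, form a class of the particles in that cell with likelihood at most $R$. Put all other particles into one further class.
2. Divide each class of mass $w$ into $\lceil wJ^d\rceil$ groups of mass at most $J^{-d}$, splitting the weight of a particle between groups when necessary.
3. Apply Lemma 4.1 independently in each group, with the vectors $\phi(\xi_b,\zeta_b)$.

There are at most $2J^d+1$ groups, and in each group at most $Q_r$ coordinates of $\phi$ are non-zero. Thus at most $N$ particles survive, and the pruning costs $O(N)$. Denote the output by $\tilde\varrho$.

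**Theorem 6.2** *For admissible trees and $\varphi\in C_b^r(\mathbb R^d)$,*
$$\|\tilde\varrho(\varphi)-\bar\rho(\varphi)\|_2\le CM^{1/2}N^{-1/2-r/d+\eta}\|\varphi\|_{(r)}.$$

**Proof.** Pruning preserves the integral of $\phi$, so $y_{1,b}(G_b)=y_{1,b}(e_b)$. Suppose that a group with measure $\nu$ is reduced to $\nu'$. The Cauchy-Schwarz inequality and unbiasedness give
$$\mathrm{Var}\big(\nu'(e_b)\,|\,\mathcal G_{b-1}\big)\le\nu(\mathbf 1)\,\nu(e_b^2)\le J^{-d}\nu(e_b^2).$$
The reductions of different groups are conditionally independent. By (6.1), (6.2) and Lemma 6.1, the squared error is at most
$$J^{-d}\sum_b\|e_b\|_2^2\le CMJ^{-d}\big((R/J)^{2r}+R^{-2q}\big)\|\varphi\|^2_{(r)}.$$
Since $J$ is of order $N^{1/d}$, it remains to take $q$ large. ■

### 6.2 Computational control within families

We now remove the factor $M^{1/2}$. Let $\sigma=\min\{\eta/(3r),1/(3d)\}$, and choose an integer $K\ge r$ with $\sigma K\ge2$. Set
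$$A=\lceil N/2\rceil,\qquad R=N^\sigma,\qquad J=\lceil N^{1/d-\sigma}\rceil,\qquad L=N^{K+3}.$$
Prune all families together by Lemma 4.2, where $\Phi$ has the column $L\phi(\xi_b,\zeta_b)$ for each particle.

Suppose that there are at most $N$ particles before branching. Then $\|\Phi\|^2\le CNL^2R^{2K}$, and $\Phi$ has rank at most $D\le CN^{1-d\sigma}$. Consequently
$$\log_2\det(\mathrm{Id}+\Phi^\top\Phi)\le D\log_2(1+\|\Phi\|^2)\le\lfloor N/2\rfloor$$
for all $N$ at least some deterministic constant $N_0$. For $N<N_0$ we use $L=0$ instead. In both cases at most $N$ particles survive, and the pruning costs $O(N^4)$. Denote the output by $\hat\varrho$.

**Theorem 6.3** *For admissible trees of any depth and bounded measurable $\varphi$,*
$$\|\hat\varrho(\varphi)-\bar\rho(\varphi)\|_2\le CN^{-1/2}\|\varphi\|_\infty.\tag{6.3}$$
*If $M\le N^4$ and $\varphi\in C^r_b(\mathbb R^d)$, then*
$$\|\hat\varrho(\varphi)-\bar\rho(\varphi)\|_2\le CN^{-1/2-r/d+\eta}\|\varphi\|_{(r)}.\tag{6.4}$$

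**Proof.** Apply property 2 of Lemma 4.2 in (6.2), conditionally on $\mathcal G_{b-1}$. Then sum over $b$ within each family, using the martingale property and (6.1):
$$\|\hat\varrho(\varphi)-\bar\rho(\varphi)\|_2^2\le\frac2{A^2}\sum_a\sum_b\mathbb E\,y_{a,b}(G_b)^2\le\frac2{A^2}\sum_a\mathbb E\,\nu_{a,M}(G_M)^2\le\frac2A\|G_M\|_2^2.$$
This proves (6.3), and with it (6.4) for $N<N_0$.

Let $N\ge N_0$ and $\|\varphi\|_{(r)}\le1$. Put $t=N^{3\sigma-1/d}\in[N^{-1},1]$. Choose a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,r-1$. Let $\varphi_t$ be the convolution of $\varphi$ with this kernel at scale $t$. Then
$$\|\varphi-\varphi_t\|_\infty\le Ct^r,\qquad\|\varphi_t\|_{(K)}\le Ct^{r-K},\qquad\|\varphi_t\|_\infty\le C.$$
By (6.3), the error for $\varphi-\varphi_t$ is at most $CN^{-1/2}t^r$.

For $\varphi_t$, decompose $G_b$ as in Lemma 6.1. Apply property 3 of Lemma 4.2 to the polynomial part and property 2 to $e_b$. Since $\mathbb E\,y_{a,b}(e_b)^2\le\|e_b\|_2^2$ by (6.1),
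$$\mathbb E\Big(\sum_ay_{a,b}(G_b)\Big)^2\le4AL^{-2}\,\mathbb E|\theta_b|^2+4A\|e_b\|_2^2.$$
By (6.2), the squared error for $\varphi_t$ is therefore at most
$$\frac{CM}N\Big(\big(L^{-2}D+(R/J)^{2K}\big)t^{2r-2K}+R^{-2q}\Big).$$
Now $R/J\le tN^{-\sigma}$ and $M\le N^4$, so
$$ML^{-2}Dt^{-2K}\le C,\qquad M(R/J)^{2K}t^{-2K}\le N^{4-2\sigma K}\le1.$$
Also $MR^{-2q}\le t^{2r}$ as soon as $q\sigma\ge r+2$. Thus the error for $\varphi_t$ is at most $CN^{-1/2}t^r$ as well. Finally, $t^r\le N^{-r/d+\eta}$. ■

### 6.3 Main result

Let $\tilde\pi_T^{n,M,N}$ be the normalized output of Section 6.1 on the compressed tree of depth $M$. Let $\hat\pi_T^{n,N}$ be the normalized output of Section 6.2 on the compressed tree of depth $\min\{n,N^4\}$. Both filters are recursive and do not depend on $\varphi$. They read only the values $Y_{iT/n}$, have positive weights, and keep at most $N$ particles after each pruning.

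**Theorem 6.4** *Assume (A). Let $r\ge5$ be an integer and let $\eta>0$.*

1. *For $1\le M\le n$ and $N\ge N_1$, the filter $\tilde\pi_T^{n,M,N}$ is computed in $O(n+MN)$ operations, and*
$$\mathrm{err}_r(\tilde\pi_T^{n,M,N})\le C\Big(\frac1n+M^{1-r/2}+M^{1/2}N^{-1/2-r/d+\eta}\Big).$$

2. *The parameters of this filter can be chosen so that the error is at most $C/n$ and the cost is $O(n+n^{\kappa+\eta})$, with $\kappa$ as in (1.2). If $r\ge d/2+6$, they can be chosen so that the error is at most $C/n$ and the cost is $O(n)$.*

3. *For all $n,N\ge1$, the filter $\hat\pi_T^{n,N}$ is computed in $O(n+N^8)$ operations, and*
$$\mathrm{err}_r(\hat\pi_T^{n,N})\le C\Big(\frac1n+N^{-1/2-r/d+\eta}\Big).$$

**Proof.** Evaluating $F^S$ and $g^S$ at a point takes $O(1)$ operations. Part 1 therefore follows from (2.1) and Theorems 3.3, 5.3 and 6.2.

For part 2, apply part 1 with a small $\eta'$ in place of $\eta$ and with
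$$M=\lceil n^{2/(r-2)}\rceil,\qquad N=\max\Big\{N_1,\big\lceil(nM^{1/2})^{1/(1/2+r/d-\eta')}\big\rceil\Big\}.$$
Then $M\le n$, and each error term is at most $1/n$. The product $MN$ is at most a constant times a power of $n$. As $\eta'\to0$, the exponent tends to
$$\frac2{r-2}+\frac{r-1}{r-2}\cdot\frac{2d}{2r+d}=\kappa.$$
The inequality $\kappa<1$ is equivalent to $r(2r-d-8)>2d$, which holds when $r\ge d/2+6$.

For part 3, use Theorem 6.3 in place of Theorem 6.2. With $M=\min\{n,N^4\}$ the cost is $O(n+MN^4)$. Since $r\ge5$,
$$M^{1-r/2}\le n^{-1}+N^{4-2r}\le n^{-1}+N^{-1/2-r/d}.\qquad■$$

**Remark 6.5** Taking $r=m+2$ and $\eta<r/d$ in part 3 improves (1.1) for every $m\ge3$ and every dimension. In part 1 the error has order $(r-2)/2$ in the number $M$ of particle updates. Picard's first order error, which limits the order of the method in [8, Remark 4.5], now determines only how many observations have to be read.

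## 7 Optimality of the rates

### 7.1 The number of observations

An *estimator based on $n$ observations* reads $Y_{t_1},\dots,Y_{t_n}$ in turn. Each time $t_i\in[0,T]$, and the final output, is a measurable function of the values already read and of auxiliary randomness. Order barriers for such information go back to Clark and Cameron [4], and the leading error term of Picard's scheme is computed in [6]. The next theorem applies to all these estimators.

**Theorem 7.1** *Assume (A), and let $\varphi=h^l$ be a component of $h$ such that $\varphi(X_T)$ is not almost surely constant. There is $c_0>0$ such that, for every $n\ge1$, every estimator $\hat e$ based on $n$ observations satisfies*
$$\mathcal E\triangleq\mathbb E_{\mathbb P}|\pi_T(\varphi)-\hat e|\ge c_0/n.$$

**Proof.** We may assume that $n$ is large and that $|\hat e|\le\|\varphi\|_\infty$. Put $\Delta=\varphi(X_T)-\pi_T(\varphi)$. Since $\pi_T$ is equivalent to the law of $X_T$, we have $v\triangleq\mathbb E_{\mathbb P}\Delta^2>0$.

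The process $\varphi(X_s)$ is an Itô process with bounded coefficients. Hence, for deterministic $\theta\in L^2[0,T]$ and under either measure,
$$\Big\|\int_0^T\theta\,d\varphi(X)\Big\|_q\le C_q\|\theta\|_{L^2[0,T]}.\tag{7.1}$$
In particular $\theta\mapsto\mathbb E_{\mathbb P}[\Delta\int\theta\,d\varphi(X)]$ is a bounded linear functional on $L^2[0,T]$. Its value at $\theta=1$ is $v$.

Partition $[0,T]$ into $Ln$ intervals of length $\tau=T/(Ln)$, where the integer $L\ge2$ is chosen below. Let $\theta_i$ be the tent function with slopes $\pm1$ on interval $i$, and zero elsewhere. Put
$$\Lambda_i\triangleq\int\theta_i\,d\varphi(X)=-\int\theta_i'(s)\varphi(X_s)\,ds.$$
Let $\mathcal O$ be the set of intervals containing one of the times read, enlarged by a fixed rule to exactly $n$ elements. Define
$$\Lambda\triangleq\sum_{i\notin\mathcal O}\Lambda_i,\qquad\Xi\triangleq-\sum_{i\notin\mathcal O}\int\theta_i'\,dY^l.$$

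Under $\tilde{\mathbb P}$ the set $\mathcal O$ is independent of $X$. So (7.1) gives
$$\|\Lambda\|_q\le C_q\tau,\qquad\Big\|\sum_{i\in\mathcal O}\Lambda_i\Big\|_q\le C_q\tau L^{-1/2},$$
with constants independent of $L$ and of the estimator. As $Z_T\in L^2$, bounds of the same form hold under $\mathbb P$. Furthermore $\tau^{-1}\sum_i\theta_i$ converges weakly to $1/4$ in $L^2[0,T]$ as $\tau\to0$. We can therefore fix $L$ so that, for all large $n$,
$$\mathbb E_{\mathbb P}[\Delta\Lambda]\ge\tau v/8.\tag{7.2}$$

Fix a possible value $O$ of $\mathcal O$, and put $\theta=\sum_{i\notin O}\theta_i$. On $\{\mathcal O=O\}$ we have $\Xi=\Lambda-\int\theta'dW^l$. Under $\mathbb P$ the last integral is centred Gaussian with variance $s^2=T(1-1/L)$. Its covariance with $W^l_t$ is $\theta(t)$. It is thus independent of the collection formed by $X$, the auxiliary randomness and the values of $W$ on the intervals in $O$.

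This collection determines $Y$ on those intervals. It therefore determines the event $\{\mathcal O=O\}$ and the value of $\hat e$ on that event. Summing over $O$, we obtain
$$\mathbb E_{\mathbb P}[(\varphi(X_T)-\hat e)\sin\Xi]=e^{-s^2/2}\,\mathbb E_{\mathbb P}[(\varphi(X_T)-\hat e)\sin\Lambda].$$

On the left, $\Xi$ is a function of $Y$ and the auxiliary randomness. We may thus replace $\varphi(X_T)$ by $\pi_T(\varphi)$, so the left side is at most $\mathcal E$. On the right, write $\varphi(X_T)-\hat e=\Delta+(\pi_T(\varphi)-\hat e)$. Use (7.2), the bound $|\sin\Lambda-\Lambda|\le|\Lambda|^3$ and the bound $\mathbb E_{\mathbb P}(\pi_T(\varphi)-\hat e)^2\le C\mathcal E$. The result is
$$e^{T/2}\mathcal E\ge\tau\big(v/8-C\mathcal E^{1/2}-C\tau^2\big).$$
For large $n$, either $C\mathcal E^{1/2}\ge v/32$ or $\mathcal E\ge e^{-T/2}\tau v/16$. The claim holds in both cases. ■

**Corollary 7.2** *Assume (A), let $r\ge d/2+6$ be an integer, and suppose that $h(X_T)$ is not almost surely constant. In the cost model of Section 2.2, the least worst-case number of operations needed to achieve $\mathrm{err}_r\le\varepsilon$ is of exact order $\varepsilon^{-1}$ as $\varepsilon\to0$.*

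**Proof.** The upper bound is part 2 of Theorem 6.4. An algorithm performing at most $n$ operations reads at most $n$ values of $Y$. The lower bound therefore follows from Theorem 7.1, after dividing $h^l$ by $\|h^l\|_{(r)}$. ■

### 7.2 The number of particles

The last result applies Bakhvalov's argument [2] to the random measure $\pi_T$.

**Proposition 7.3** *Assume (A), let $r\ge1$ be an integer, and suppose that the law of $X_T$ is not singular with respect to Lebesgue measure. There is $c_0>0$ such that every random signed measure $\varpi$ supported on at most $N$ points satisfies*
$$\sup_{\|\varphi\|_{(r)}\le1}\mathbb E_{\mathbb P}|\pi_T(\varphi)-\varpi(\varphi)|\ge c_0N^{-1/2-r/d}.$$

**Proof.** Almost surely $\pi_T$ has a non-zero absolutely continuous part. Hence there are a unit cube and a number $a\in(0,1)$ with the following property. With probability at least $a$, the density of that part is at least $a$ on a subset of the cube of volume at least $a$.

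Divide the cube into $J^d$ congruent cubic cells, where $J=\lceil(4N/a)^{1/d}\rceil$. Choose a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$ that equals one on a set of volume at least $1-a/4$. Let $\chi_i$ be its rescaled copy on cell $i$.

The cells containing an atom of $\varpi$ have total volume at most $a/4$. On the event above, the sum of $\pi_T(\chi_i)$ over the other cells is therefore at least $a^2/2$. By the Cauchy-Schwarz inequality, on that event,
$$\Big(\sum_i\big(\pi_T(\chi_i)-\varpi(\chi_i)\big)^2\Big)^{1/2}\ge\frac{a^2}2J^{-d/2}.$$
For every choice of signs, the function $J^{-r}\sum_i\pm\chi_i$ has $C_b^r$ norm at most $C$. Averaging over independent uniform signs and applying Khintchine's inequality bounds the supremum below by a positive constant times $J^{-r-d/2}$. ■

Under the hypotheses of Theorem 7.1 and Proposition 7.3, the bound in part 3 of Theorem 6.4 is thus optimal in both $n$ and $N$, apart from the factor $N^\eta$. Proposition 7.3 also shows that, for such models, a particle approximation with $O(\varepsilon^{-1})$ atoms cannot reach accuracy $\varepsilon$ when $r<d/2$. The condition $r\ge d/2+6$ in part 2 is therefore within six derivatives of a necessary one. We have not determined the exact threshold, nor whether the factor $N^\eta$ can be removed.

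## References

[1] Bain, A. & Crisan, D. 2009 *Fundamentals of Stochastic Filtering.* Springer.

[2] Bakhvalov, N. S. 1959 On the approximate calculation of multiple integrals. English translation in *J. Complexity* **31** (2015), pp. 502–516.

[3] Bansal, N. 2018 On a generalization of iterated and randomized rounding. arXiv:1811.01597.

[4] Clark, J. M. C. & Cameron, R. J. 1980 The maximum rate of convergence of discrete approximations for stochastic differential equations. *Lecture Notes in Control and Inform. Sci.* **25**, pp. 162–171.

[5] Crisan, D. & Ghazali, S. 2007 On the convergence rates of a general class of weak approximations of SDEs. *Stochastic Differential Equations: Theory and Applications*, pp. 221–248. World Scientific.

[6] Crisan, D., Kurtz, T. G. & Ortiz-Latorre, S. 2021 Particle representation for the solution of the filtering problem. Application to the error expansion of filtering discretizations. arXiv:2104.04773.

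[7] Crisan, D. & Lyons, T. 2002 Minimal entropy approximations and optimal algorithms. *Monte Carlo Methods Appl.* **8**, pp. 343–355.

[8] Crisan, D. & Ortiz-Latorre, S. 2013 A Kusuoka-Lyons-Victoir particle filter. *Proc. R. Soc. A* **469**. Numbering refers to the version of February 18, 2013.

[9] Crisan, D. & Ortiz-Latorre, S. 2017 A high order time discretization of the solution of the non-linear filtering problem. arXiv:1711.08012.

[10] Deville, J.-C. & Tillé, Y. 2004 Efficient balanced sampling: the cube method. *Biometrika* **91**, pp. 893–912.

[11] Gerber, M., Chopin, N. & Whiteley, N. 2017 Negative association, ordering and convergence of resampling methods. arXiv:1707.01845.

[12] Haber, S. 1969 Stochastic quadrature formulas. *Math. Comp.* **23**, pp. 751–764.

[13] Harshaw, C., Sävje, F., Spielman, D. A. & Zhang, P. 2024 Balancing covariates in randomized experiments with the Gram-Schmidt walk design. *J. Amer. Statist. Assoc.* **119**.

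[14] Jasra, A., Yu, F. & Heng, J. 2019 Multilevel particle filters for the non-linear filtering problem in continuous time. arXiv:1907.06328.

[15] Koepernik, P., Coxon, T. & Foster, J. 2026 ARCANE: Scalable high-degree cubature formulae for simulating SDEs without Monte Carlo error. arXiv:2602.17151.

[16] Kusuoka, S. 2001 Approximation of expectation of diffusion process and mathematical finance. *Adv. Stud. Pure Math.* **31**, pp. 147–165.

[17] Lee, W. & Lyons, T. 2015 The adaptive patched cubature filter and its implementation. arXiv:1509.04239.

[18] Li, Y., Wang, W., Deng, K. & Liu, J. S. 2020 Stratification and optimal resampling for sequential Monte Carlo. arXiv:2004.01975.

[19] Litterer, C. & Lyons, T. 2011 Introducing cubature to filtering. *The Oxford Handbook of Nonlinear Filtering.* Oxford University Press.

[20] Litterer, C. & Lyons, T. 2012 High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* **22**. arXiv:1008.4942.

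[21] Lyons, T. 1998 Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* **14**, pp. 215–310.

[22] Lyons, T. & Victoir, N. 2004 Cubature on Wiener space. *Proc. R. Soc. Lond. A* **460**, pp. 169–198.

[23] Ma, Y. & Ninomiya, S. 2026 A high-order recombination algorithm with adaptive scale selection for weak approximation of stochastic differential equations. arXiv:2611.15564.

[24] Müller-Gronbach, T. & Yaroslavtseva, L. 2016 Deterministic quadrature formulas for SDEs based on simplified weak Itô-Taylor steps. *Found. Comput. Math.* **16**.

[25] Picard, J. 1984 Approximation of nonlinear filtering problems and order of convergence. *Lecture Notes in Control and Inform. Sci.* **61**, pp. 219–236.
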